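# One node fewer at each level costs exponentially many levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the node function be the logistic function or the hyperbolic tangent. We prove that almost every network with $n$ nodes in each of $H$ hidden layers has positive distance from the networks with $n-1$ nodes per layer and at most $2^{\lfloor (H-2)/12\rfloor}$ hidden layers. The weights of the narrower networks are unrestricted. Conversely, every network with $d$ inputs and $d'$ outputs is a limit of networks with $d+d'+2$ nodes per layer and a fixed, exponentially large, number of layers.

*Keywords:* Approximation; Multilayer network; Width; Depth; Lower bound; Transseries

## 1. Introduction and statement of results

This paper determines how many layers a sigmoidal multilayer perceptron (MLP) must pay for a bound on the number of nodes in each layer. Gripenberg [9] proved that $d+d'+2$ nodes per layer suffice to approximate all continuous maps $\mathbb R^d\to\mathbb R^{d'}$, and pointed out how little was known about the relative merits of different network structures. His proof gives more than density: for a given polynomial the number of layers is fixed, and the error is driven to zero by changing the weights alone. We ask how many layers are needed to reach a given wider *network* in the same way. The answer is exponential, even if that network is wider by a single node.

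In [13] Lu et al. ask whether replacing a wide network by a narrow one can be exponentially expensive. For ReLU networks with bounded weights they prove a polynomial lower bound, in the sense that a certain wide network has positive distance from all small narrow ones. We prove an exponential lower bound in this sense for sigmoidal networks, without bounding the weights.

In [17] two upper bounds are obtained for a ReLU network of width $n$ and depth $L$. It can be represented exactly with width $2(d+L-1)$ and depth $(2n)^{L-1}+2$. It can also be approximated within $\varepsilon$, outside a set of small probability, with width $O(d)$ and a depth polynomial in $n$, $L$ and the logarithms of $1/\varepsilon$ and of the size of the weights. For smooth node functions, a network with one hidden layer can be made narrow at a linear cost independent of the accuracy, see [11,16].

The topological lower bounds of [5,10] concern widths at which density fails. At widths where density holds, I know of no earlier superpolynomial lower bound. Counting parameters cannot give one. Nor does one follow from Fefferman's theorem [8] that a generic sigmoidal network is determined by its output, since Theorem 3 below shows that this rigidity is lost in the limit.

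We use the notation of [9].

**Definition 1.** Let $\sigma:\mathbb R\to\mathbb R$. The set $MLP(d,d',\sigma,k,L)$ consists of the maps $\mathbb R^d\ni\mathbf x\mapsto\mathbf u_L\in\mathbb R^{d'}$ of the form

$$\mathbf u_1=W_1\mathbf x-\tau_1,\qquad \mathbf u_{j+1}=W_{j+1}\sigma(\mathbf u_j)-\tau_{j+1},\quad 1\le j<L. \tag{1}$$

Here $\mathbf u_j\in\mathbb R^k$ for $j<L$, the weights $W_j$ and thresholds $\tau_j$ are real, and $\sigma$ acts componentwise. Thus there are $L-1$ hidden layers. Closures refer to uniform convergence on compact sets.

Our main result is the following.

**Theorem 2.** *Let $\sigma(t)=r(e^t)$, where $r$ is a nonconstant real rational function without poles in $(0,\infty)$. Let $n,H\ge2$, and let $\mathbf f\in MLP(d,d',\sigma,n,H+1)$ have arbitrary thresholds and weights that are algebraically independent over $\mathbb Q$. If*

$$k<n\quad\text{and}\quad L-1\le 2^{\lfloor (H-2)/12\rfloor},$$

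*then for every compact set $Q\subset\mathbb R^d$ with nonempty interior,*

$$\inf_{\mathbf g\in MLP(d,d',\sigma,k,L)}\ \max_{\mathbf x\in Q}|\mathbf f(\mathbf x)-\mathbf g(\mathbf x)|>0 .$$

This covers $\tanh t$ and $1/(1+e^{-t})$. Almost every choice of weights satisfies the hypothesis. An explicit choice, by the Lindemann–Weierstrass theorem, is $e^{\sqrt p}$ for distinct primes $p$.

An exponential number of layers is also sufficient, for a much larger class of node functions. The case $m=1$ of the next theorem has exactly the width used in [9].

**Theorem 3.** *Assume that $\sigma$ is continuous and has a nonzero derivative at some point, and let $m\ge1$. Every network (1) with $N\ge1$ hidden nodes in total belongs to the closure of*

$$MLP\big(d,\,d',\,\sigma,\ d+d'+3m-1,\ m\,3^{\lceil N/m\rceil}\big).$$

Take $n=k+1$ and $H=\lfloor N/n\rfloor$ in Theorem 2, and $m=\lfloor(k-d-d'+1)/3\rfloor$ in Theorem 3. This determines the order of the exponent.

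**Corollary 4.** *Let $\sigma$ be as in Theorem 2, $k\ge d+d'+2$ and $N\ge2(k+1)$. Let $L(N,k)$ be the least $L$ such that the closure of $MLP(d,d',\sigma,k,L)$ contains every network with at most $N$ hidden nodes. Then*

$$2^{c_1N/k}\le L(N,k)\le k\,2^{c_2N/k},$$

*where $c_1,c_2>0$ depend only on $d$ and $d'$.*

The lower bound uses very little about the narrow network, and we prove it in a more general form.

**Definition 5.** A *program with $k$ registers and $T$ steps* has an input $x\in\mathbb R$ and a finite vector $\theta$ of real parameters. Starting from $\mathbf s_0=0\in\mathbb R^k$, it computes for $t=1,\dots,T$

$$v_t=\varphi_t(x,\theta,\mathbf s_{t-1})\in\mathbb R,\qquad w_t=\exp v_t\ \text{ or }\ w_t=\log v_t,\qquad \mathbf s_t=\psi_t(x,\theta,\mathbf s_{t-1},w_t)\in\mathbb R^k.$$

Its output is $g_\theta(x)=\varphi_{T+1}(x,\theta,\mathbf s_T)$. The maps $\varphi_t,\psi_t$ are fixed and semialgebraic, but need not be continuous. The choice between $\exp$ and $\log$ depends only on $t$, and $\varphi_t>0$ in the second case.

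**Theorem 6.** *Let $f$ be as in Theorem 2 with $d=d'=1$, and let $I$ be a compact interval of positive length. If a program with $k<n$ registers and $T$ steps satisfies $\inf_\theta\sup_I|g_\theta-f|=0$, then*

$$T\ge n\,2^{\lfloor (H-2)/12\rfloor}.$$

With $n$ registers, $nH$ steps compute $f$ exactly. With fewer, the bound stays exponential even if the narrow network also has ReLU, softplus and SiLU nodes, multiplies and normalizes its values, and has connections from the input to every layer.

Two limitations should be stated. The positive distance in Theorem 2 is not estimated, so the theorem does not conflict with constructions such as that of [17], where the depth grows with the accuracy. Also, the proof uses the transcendence of $\sigma$ and says nothing about wide networks with polynomial or piecewise linear node functions.

The doubling argument below is modelled on time–space trade-offs for pebble games [14]. Bounding the transfer of information by the rank of a matrix of mixed derivatives is an idea of Abelson [1]. We connect these to limits of networks through derivations of a field of transseries [7], using Ax's method [2]. The proof of Theorem 3 restores borrowed registers as in [3] and uses a limiting device in the spirit of [4].

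## 2. Proof of Theorems 2 and 6

Theorem 2 follows from Theorem 6. Restrict both networks to a segment in $Q$ parallel to the first axis, and keep only the first output. The other inputs merely change the thresholds. The narrow network is then a program with $k$ registers and $k(L-1)$ steps, whose parameters are its weights and thresholds: apply $\sigma$ to the registers one at a time, and apply the next affine map when a layer is finished. Under the hypotheses of Theorem 2, $k(L-1)<n2^{\lfloor(H-2)/12\rfloor}$.

From now on we assume the hypotheses of Theorem 6. We shall measure how much of the wide network is evaluated during each interval of steps. We then show that an interval which reaches layer $h$ splits into two intervals which both reach layer $h-12$.

We begin by replacing the sequence of approximations by a single one with infinitesimal error. For an ordered field $K$ and an ordered abelian group $\Gamma$, let $K((\Gamma))$ be the field of formal sums $\sum_{\gamma\in\Gamma}c_\gamma X^\gamma$, $c_\gamma\in K$, whose support contains no infinite strictly increasing sequence. The sign of such a sum is that of the coefficient at the largest exponent.

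Put $K_{-1}=\mathbb R$ and $\Gamma_0=\mathbb R$. For $\nu\ge0$ let $K_\nu=K_{\nu-1}((\Gamma_\nu))$, with monomials $X_\nu^\gamma$, and let $\Gamma_{\nu+1}$ be the additive group of elements of $K_\nu$ having only positive exponents. Every $a\in K_\nu$ is uniquely $\gamma+b+\epsilon$, where $\gamma\in\Gamma_{\nu+1}$, $b\in K_{\nu-1}$, and $\epsilon$ has only negative exponents. Define recursively

$$e^a=X_{\nu+1}^{\gamma}\,e^b\sum_{i\ge0}\epsilon^i/i!. \tag{2}$$

This gives an ordered field $\mathbb E=\bigcup_\nu K_\nu$ with an exponential function. We use the following result of van den Dries, Macintyre and Marker [7, Section 2].

*The ordered exponential field $(\mathbb R,\exp)$ has an elementary extension $\mathbb T$ which is the union of an increasing sequence of ordered exponential subfields, each isomorphic to $\mathbb E$ over $\mathbb R$.*

The *real coefficients* of an element of $K_0$ are its coefficients. Those of an element of $K_\nu$, $\nu\ge1$, are the real coefficients of its coefficients and of its exponents.

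Each element has only countably many real coefficients. To recall why, call an ordered set short if every monotone $\omega_1$-sequence in it is eventually constant. Suppose that $K$ and $\Gamma$ are short, but $(a_i)$ is a nondecreasing $\omega_1$-sequence in $K((\Gamma))$ that is not eventually constant. The leading exponent of $a_j-a_i$ is nondecreasing in $j$, so it has a final value $\gamma_i$. These values are nonincreasing, so they have a final value $\gamma$. From then on, the coefficients at $\gamma$ are nondecreasing and not eventually constant, a contradiction. Hence all $K_\nu$ and $\Gamma_\nu$ are short, and all supports are countable.

The statement "for every $\varepsilon>0$ there is a $\theta$ with $|g_\theta-f|<\varepsilon$ on $I$" is of first order, so it holds in $\mathbb T$. Fix a vector $\theta$ over $\mathbb T$ for which $\varepsilon$ is infinitesimal. Let $\Sigma\subset\mathbb R$ be a countable set containing the weights and thresholds of $f$, the coefficients of $r$, the constants defining the maps $\varphi_t,\psi_t$, and the real coefficients of $\theta$ in each of the above copies of $\mathbb E$ that contains $\theta$.

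There is a nonzero derivation $\partial$ of the field $\mathbb R$ which vanishes on $\Sigma$ and satisfies $\partial e^c=e^c\partial c$ for all $c$; compare [12]. Indeed, $(\mathbb R,\exp)$ is o-minimal [18]. Choose a basis of $\mathbb R$ over $\Sigma$ with respect to definable closure. It is nonempty since $\Sigma$ is countable. Every real number is the value of a $\Sigma$-definable function at finitely many basis elements. By cell decomposition [6], this function is $C^1$ near that point, and two such functions with the same value agree near it. Partial differentiation with respect to one fixed basis element therefore defines $\partial$.

Let $C=\ker\partial$. This field contains $\Sigma$, is closed under $\exp$, and is algebraically closed in $\mathbb R$. Fix a real number $x\in I\setminus C$. Run the program at $(x,\theta)$, and identify $\mathbb E$ with one of its copies in $\mathbb T$ that contains $\theta$ and all the computed values.

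Let $\mathfrak o$ be the set of infinitesimals of $\mathbb E$. Let $\mathcal K$ be the $\mathbb Q$-vector space of elements whose real coefficients lie in $C$, and put $\mathcal N=\mathcal K+\mathfrak o$. The components of $\theta$ lie in $\mathcal K$, and

$$g_\theta(x)-f(x)\in\mathfrak o,\qquad \mathcal N\cap\mathbb R=C. \tag{3}$$

For the second assertion, repeatedly take the coefficient at exponent $0$. This operation fixes $\mathbb R$, annihilates $\mathfrak o$ and maps $\mathcal K$ into $C$.

We next construct derivations that violate the chain rule for $\exp$ in a prescribed way. The first lemma is essentially contained in [2].

**Lemma 7.** *Let $c_1,\dots,c_m\in\mathbb R$ be linearly independent over $\mathbb Q$ modulo $C$, and let $\alpha_1,\dots,\alpha_m\in\mathbb R$. There is a derivation $D$ of $\mathbb R$ with $D|_C=0$, $Dx=0$ and $De^{c_i}=e^{c_i}(Dc_i+\alpha_i)$ for all $i$.*

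*Proof.* In the space of Kähler differentials of $\mathbb R$ over $C$, put $\omega_i=e^{-c_i}\mathrm de^{c_i}-\mathrm dc_i$. It suffices to show that $\mathrm dx,\omega_1,\dots,\omega_m$ are linearly independent. Pairing with $\partial$ annihilates the $\omega_i$ but not $\mathrm dx$, so we need only consider the $\omega_i$.

Take a shortest nontrivial relation $\sum\gamma_i\omega_i=0$, with one coefficient equal to $1$. The Lie derivative $a\,\mathrm db\mapsto\partial a\,\mathrm db+a\,\mathrm d\partial b$ annihilates each $\omega_i$. Hence $\sum(\partial\gamma_i)\omega_i=0$, and minimality gives $\gamma_i\in C$. Write $\gamma_i=\sum_l n_{il}\beta_l$, with integers $n_{il}$ and with $\beta_l\in C$ linearly independent over $\mathbb Q$. Then

$$\sum_l\beta_l\frac{\mathrm dz_l}{z_l}=\mathrm d\Big(\sum_i\gamma_ic_i\Big),\qquad z_l=\exp\Big(\sum_in_{il}c_i\Big).$$

By [15, Proposition 4], if $\sum\beta_l\,\mathrm dz_l/z_l$ is exact and the $\beta_l\in C$ are linearly independent over $\mathbb Q$, then every $z_l$ is algebraic over $C$. Thus $\partial z_l=0$, so $\sum_in_{il}c_i\in C$. All $n_{il}$ therefore vanish, a contradiction. $\square$

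**Lemma 8.** *Let $V\subset\mathbb E$ be a finite-dimensional $\mathbb Q$-vector space, and let $\chi:V+\mathcal N\to\mathbb Q$ be linear and zero on $\mathcal N$. There is a derivation $D$ of $\mathbb E$ such that*

$$D|_{\mathcal K}=0,\qquad Dx=0,\qquad D\mathfrak o\subset\mathfrak o,\qquad De^a=e^a(Da+\chi(a))\quad(a\in V). \tag{4}$$

*Proof.* By (3), $(V+\mathcal N)\cap\mathbb R$ has finite dimension modulo $C$. Lemma 7 gives a derivation $D$ of $\mathbb R$, vanishing on $C$ and at $x$, for which the $\mathbb Q$-linear map $c\mapsto e^{-c}De^c-Dc$ agrees with $\chi$ on this intersection. The two maps thus have a common $\mathbb Q$-linear extension $\mathbb E\to\mathbb R$, again denoted by $\chi$.

Extend $D$ to $K_0$ coefficientwise, and then to $K_\nu$, $\nu\ge1$, by

$$D\sum_\gamma c_\gamma X_\nu^\gamma=\sum_\gamma\big(Dc_\gamma+c_\gamma(D\gamma+\chi(\gamma))\big)X_\nu^\gamma .$$

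The map $\gamma\mapsto D\gamma+\chi(\gamma)\in K_{\nu-1}$ is additive, so this is a derivation extending the previous one. It acts term by term and does not enlarge supports. In particular it commutes with the infinite sum in (2). Since $\chi(\epsilon)=0$, induction using (2) proves the last formula of (4) for all $a\in\mathbb E$.

Induction also gives $D|_{\mathcal K}=0$, because $\chi|_{\mathcal K}=0$. Finally, a series is infinitesimal exactly when it has no positive exponent and its coefficient at $0$ is infinitesimal. A third induction gives $D\mathfrak o\subset\mathfrak o$. $\square$

We now turn to the wide network. Let $\mathbf u=(\mathbf u_1,\dots,\mathbf u_H)\in\mathbb R^{nH}$ be its vectors (1) at the point $x$, and put

$$M_j=W_{j+1}\operatorname{diag}\sigma'(\mathbf u_j),\qquad 1\le j\le H.$$

Every derivative of $\sigma$ is a rational function of $e^t$ over $C$. Hence, if $D|_C=0$, $u\in\mathbb R$ and $De^u=e^u(Du+\alpha)$, then

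$$D\sigma^{(l)}(u)=\sigma^{(l+1)}(u)(Du+\alpha),\qquad l\ge0. \tag{5}$$

**Lemma 9.** *The numbers $\mathbf u_j(i)$ are linearly independent over $\mathbb Q$ modulo $C$, and $\sigma'$ and $\sigma''$ vanish at none of them. For each $j$, the entries of $M_j$ are algebraically independent over $\mathbb Q$.*

*Proof.* If $u\notin C$, then $e^u$ is transcendental over $C$. Since $\sigma$ is not affine, $\sigma'(u)\sigma''(u)\ne0$.

The components of $\mathbf u_1=W_1x-\tau_1$ are independent modulo $C$, since $x\notin C$. Suppose that the components of $\mathbf u_1,\dots,\mathbf u_j$ are independent modulo $C$. Apply Lemma 7 to them, with the value $1$ at $\mathbf u_j(i)$ and $0$ elsewhere. By (5), the resulting derivation $D_i$ annihilates $\mathbf u_1,\dots,\mathbf u_j$, and

$$D_i\sigma'(\mathbf u_j(l))=\delta_{il}\,\sigma''(\mathbf u_j(i)).$$

The components of $\sigma'(\mathbf u_j)$ are therefore algebraically independent over $C$. If $p$ is a nonzero polynomial over $\mathbb Q$, then $p(W_{j+1}\operatorname{diag}\xi)$ is a polynomial in $\xi$ over $C$ which is nonzero at $(1,\dots,1)$. Hence $p(M_j)\ne0$.

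Finally, let $j<H$ and $q\in\mathbb Q^n$. Suppose that $q\cdot\mathbf u_{j+1}$ is, modulo $C$, a rational combination of earlier components. Applying the $D_i$ gives $q^{\mathsf T}M_j=0$, so $q=0$. This completes the induction. $\square$

Put $a_t=v_t$ at an exponential step and $a_t=w_t$ at a logarithmic step. In either case $\{v_t,w_t\}=\{a_t,e^{a_t}\}$. Let $V$ be the rational span of all the $a_t$ and all the $\mathbf u_j(i)$. Call a derivation *admissible* if it comes from Lemma 8 for this $V$. Its *direction* is the vector $\alpha=\chi(\mathbf u)\in\mathbb Q^{nH}$.

On the wide network, admissible derivations act as changes of the thresholds. For $\beta=(\beta_1,\dots,\beta_H)\in\mathbb R^{nH}$ define

$$U_1(\beta)=\mathbf u_1,\qquad U_{j+1}(\beta)=W_{j+1}\sigma(U_j(\beta)+\beta_j)-\tau_{j+1},$$

and let $U=(U_1,\dots,U_H)$. Write $\nabla_\alpha$ for the ordinary directional derivative, with all derivatives evaluated at $\beta=0$. If $D,D'$ have directions $\alpha,\alpha'$, then (5) and induction on the layer give

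$$D\mathbf u=\nabla_\alpha U,\qquad DD'\mathbf u=\nabla_\alpha\nabla_{\alpha'}U,\qquad Df(x)=\nabla_\alpha U_{H+1}. \tag{6}$$

On the program, admissible derivations have the following two properties.

(A) *Any two of them commute on all computed values.* As $\chi$ is rational on $V$, the commutator $B$ satisfies $Be^a=e^aBa$ for $a\in V$. It is a derivation that annihilates $\Sigma$, $\theta$ and $x$. A value of $\varphi_t$ or $\psi_t$ is algebraic over the field generated by $\Sigma$ and its arguments. Induction on $t$ shows that $B$ annihilates every computed value.

To state the second property, let $J=\{t_0+1,\dots,t_1\}$ be an interval of steps, possibly empty. Its *initial state* is $\mathbf z=\mathbf s_{t_0}$. Let $G(J)$ be the rational span of the $a_t$, $t\in J$. Call an admissible derivation *regular on $J$* if $\chi$ vanishes on $G(J)$.

(B) *If $b$ is a value computed during $J$, or an element of $G(J)$, there is a row vector $A\in\mathbb E^k$ such that $Db=A\,D\mathbf z$ for every $D$ regular on $J$.* This again follows by induction. At an algebraic operation one differentiates the minimal polynomial, and at an exponential or logarithm the ordinary chain rule holds.

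We can now measure what the program does during $J$. Put

$$P(J)=\{q\in\mathbb Q^{nH}:\ q\cdot\mathbf u\in G(J)+\mathcal N\}.$$

By (3) and Lemma 9, $P(\emptyset)=0$. Adding one step to $J$ increases $\dim P(J)$ by at most one.

Every rational vector $\alpha\in P(J)^\perp$ is the direction of a derivation regular on $J$. Indeed, the formula $\chi(b+q\cdot\mathbf u)=q\cdot\alpha$, for $b\in G(J)+\mathcal N$, is well defined, and it extends linearly to $V+\mathcal N$.

Write $q=(q_1,\dots,q_H)$ with $q_j\in\mathbb Q^n$, and set

$$P_j(J)=\{q_j:\ q\in P(J),\ q_i=0\text{ for }i>j\},\qquad p_j(J)=\dim P_j(J).$$

The numbers $p_j$ increase with $J$, and their sum is $\dim P(J)$. Every rational $\alpha_j\in P_j(J)^\perp$ is the $j$th block of some $\alpha\in P(J)^\perp$ whose earlier blocks vanish. To see this, extend the functional $q\mapsto q_j\cdot\alpha_j$ from the vectors supported on the first $j$ layers so that it vanishes on $P(J)$.

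Define the *height* of $J$ by

$$h(J)=1+\#\{1\le j<H:\ p_j(J)+p_{j+1}(J)\ge n\}.$$

In the next two proofs we use an observation about ranks. If a real matrix differs by infinitesimals from a matrix over $\mathbb E$ of rank at most $\rho$, then its own rank is at most $\rho$, since its larger minors are both real and infinitesimal.

**Lemma 10.** *Let $h=h(J)$ and $p_j=p_j(J)$. Then $p_j+p_{j+1}\ge n$ holds exactly for $j<h$, and*

$$\sum_{j<h}(n-p_j)+\sum_{j>h}p_j\le k. \tag{7}$$

*Proof.* Consider the real-valued bilinear form $q\cdot\nabla_\alpha U$ on $P(J)\times P(J)^\perp$. Choose bases $(q^m)$ and $(\alpha^l)$, and derivations $D_l$ regular on $J$ with directions $\alpha^l$. Choose $b_m\in G(J)$ with $q^m\cdot\mathbf u-b_m\in\mathcal N$. By (4) and (6), the matrix of the form differs by infinitesimals from $(D_lb_m)$. By (B), its rank is at most $k$.

For $j<H$ put $\rho_j=\min(p_{j+1},n-p_j)$. Choose $\rho_j$ vectors of $P(J)$ that vanish after layer $j+1$ and have independent blocks in that layer. Choose also $\rho_j$ vectors of $P(J)^\perp$ that vanish before layer $j$ and have independent blocks in layer $j$.

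Since $U_i$ depends only on $\beta_1,\dots,\beta_{i-1}$, the matrix of the form on all these vectors is block triangular. Its $j$th diagonal block is $Y^{\mathsf T}M_jZ$, where $Y$ and $Z$ are rational $n\times\rho_j$ matrices of full column rank. The determinant of this block is a nonzero rational polynomial in the entries of $M_j$, so it does not vanish, by Lemma 9. Consequently $\sum_j\rho_j\le k$.

If $p_j+p_{j+1}<n\le p_{j+1}+p_{j+2}$, then $\rho_j+\rho_{j+1}=p_{j+1}+(n-p_{j+1})=n>k$, which is impossible. This proves the first assertion. The inequality $\sum_j\rho_j\le k$ is then precisely (7). $\square$

Because of the addition formula for $\exp$, two intervals could together evaluate a node which neither evaluates alone. The next lemma limits this by means of second derivatives.

**Lemma 11.** *If $J$ consists of an interval $J'$ followed by an interval $J''$, then*

$$\max\{h(J'),h(J'')\}\ge h(J)-10 .$$

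*Proof.* Suppose instead that both heights are at most $j_0=h(J)-11$. Put $\ell=j_0+9=h(J)-2$.

*Step 1: choice of $n$ elements of $P(J)$.* Let $S\subset\mathbb Q^{2n}$ consist of the vectors of $P(J)$ supported on layers $\ell$ and $\ell+1$. By (7), the vectors of $P(J)$ supported on the first $\ell+1$ layers have codimension at most $k$ among all vectors with that support. Hence $S$ has codimension at most $k$.

We claim that the vectors

$$q_\ell+M_\ell^{\mathsf T}q_{\ell+1},\qquad q\in S, \tag{8}$$

span $\mathbb R^n$. Let the columns of $\binom{Z_1}{Z_2}$ be a rational basis of $S^\perp$. If $v\ne0$ were orthogonal to all the vectors (8), then $(v,M_\ell v)=(Z_1\zeta,Z_2\zeta)$ for some real $\zeta\ne0$. Thus $M_\ell Z_1-Z_2$ would not be injective.

But $Z_2$ is injective on $\ker Z_1$ and has fewer than $n$ columns. So there is an injective matrix that agrees with $-Z_2$ on $\ker Z_1$, and any such matrix has the form $YZ_1-Z_2$. Some maximal minor of $YZ_1-Z_2$ is therefore a nonzero rational polynomial in $Y$. By Lemma 9 it does not vanish at $M_\ell$. This proves the claim.

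Choose $q^1,\dots,q^n\in S$ for which the vectors (8) form a basis. Write

$$q^m\cdot\mathbf u\equiv b_m'+b_m''\pmod{\mathcal N},\qquad b'_m\in G(J'),\quad b''_m\in G(J'').$$

*Step 2: a combination with a Hessian of small rank.* Let $\mathbf z'$ and $\mathbf z''$ be the initial states of $J'$ and $J''$. By (B), there are rows $A_m,B_m$ and a $k\times k$ matrix $\Lambda$ over $\mathbb E$ such that

$$D'b'_m=A_mD'\mathbf z',\qquad D'\mathbf z''=\Lambda D'\mathbf z',\qquad D''b''_m=B_mD''\mathbf z''$$

whenever $D'$ is regular on $J'$ and $D''$ is regular on $J''$. Apply $D''$ to the first two identities and $D'$ to the third. Using (A), we obtain

$$\begin{aligned}D'D''(b'_m+b''_m)={}&(D''A_m+B_mD''\Lambda)\,D'\mathbf z'+(D'B_m)\,D''\mathbf z''\\&+(A_m+B_m\Lambda)\,D''D'\mathbf z'.\end{aligned} \tag{9}$$

Since $n>k$, there is $\lambda\in\mathbb E^n$ with $\max_m|\lambda_m|=1$ and $\sum_m\lambda_m(A_m+B_m\Lambda)=0$. Let $\bar\lambda\ne0$ be the real vector infinitesimally close to $\lambda$, and put

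$$\xi=\sum_m\bar\lambda_mq^m,\qquad F(\beta)=\xi\cdot U(\beta).$$

Let $E$ be the space of rational vectors supported on the layers after $j_0$. The subspace $E'=E\cap P(J')^\perp$ has codimension $\sum_{j>j_0}p_j(J')$ in $E$, and this is at most $k$ by (7). The same holds for $E''=E\cap P(J'')^\perp$.

Let the directions of $D'$ and $D''$ run through bases of $E'$ and $E''$, so that (9) becomes an identity between matrices. Multiply it by $\lambda_m$ and sum over $m$. The last term disappears, and each of the other two gives a matrix of rank at most $k$. By (4) and (6), the left side differs by infinitesimals from the Hessian of $F$ at $0$ on $E'\times E''$. That Hessian therefore has rank at most $2k$. Hence

$$\text{the Hessian of $F$ at $0$ has rank at most $4k$ on $E\times E$.} \tag{10}$$

*Step 3: the rank is larger.* Define $\pi_j=0$ for $j>\ell+1$ and $\pi_j=\xi_j+M_j^{\mathsf T}\pi_{j+1}$ for $j\le\ell+1$. Write $\hat\alpha=\alpha+\nabla_\alpha U$. Differentiating the recursion for $U$ twice gives

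$$\nabla_\alpha\nabla_{\alpha'}U_{j+1}=M_j\nabla_\alpha\nabla_{\alpha'}U_j+W_{j+1}\big(\sigma''(\mathbf u_j)\,\hat\alpha_j\,\hat\alpha'_j\big),$$

where the last product is componentwise. It follows that

$$\nabla_\alpha\nabla_{\alpha'}F=\sum_{j\le\ell}\sum_{i=1}^n(M_j^{\mathsf T}\pi_{j+1})(i)\,\frac{\sigma''(\mathbf u_j(i))}{\sigma'(\mathbf u_j(i))}\,\hat\alpha_j(i)\,\hat\alpha'_j(i).$$

The map $\alpha\mapsto\hat\alpha$ is triangular with unit diagonal, so it is an automorphism of the real span of $E$. For $j<\ell$ we have $\xi_j=0$, and thus $M_j^{\mathsf T}\pi_{j+1}=\pi_j$. By Lemma 9, the rank in (10) is at least the total number of nonzero entries of $\pi_{j_0+1},\dots,\pi_{j_0+8}$.

Step 1 gives $\pi_\ell\ne0$, and so $\pi_j\ne0$ for all $j\le\ell$. All minors of $M_j$ are nonzero. Therefore, if $\pi_{j+1}$ has $w\ge1$ nonzero entries, $M_j^{\mathsf T}\pi_{j+1}$ has at most $w-1$ zero entries. For $j<\ell$, the vectors $\pi_j$ and $\pi_{j+1}$ thus have at least $n+1$ nonzero entries together. Our eight vectors have at least $4(n+1)>4k$, which contradicts (10). $\square$

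We now prove by induction on $i$ that

$$h(J)\ge2+12i\quad\Longrightarrow\quad |J|\ge n2^i. \tag{11}$$

If $h(J)\ge2$, then $|J|\ge\dim P(J)\ge p_1+p_2\ge n$. Let $i\ge1$, and let $J'$ be the longest initial part of $J$ with $h(J')\le h(J)-11$. It exists because $h(\emptyset)=1$, and it is not all of $J$.

Adding one step raises at most one $p_j$, and by at most one, so it raises the height by at most two. Maximality of $J'$ gives $h(J')\ge h(J)-12$. By Lemma 11, the remaining interval has height at least $h(J)-10$. The induction hypothesis applies to both parts, and (11) follows.

Finally take $J=\{1,\dots,T\}$, whose initial state is $0$. Let $\alpha_H\in P_H(J)^\perp$ be rational, and let $D$ be regular on $J$ with direction $(0,\dots,0,\alpha_H)$. By (B), $D\mathbf s_T=0$, and hence $Dg_\theta(x)=0$. By (3), (4) and (6), the real number $Df(x)=M_H\alpha_H$ is infinitesimal, so it is zero. Lemma 9 gives $\alpha_H=0$.

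Thus $p_H(J)=n$, and $h(J)=H$ by Lemma 10. Now (11) gives $T\ge n2^{\lfloor(H-2)/12\rfloor}$. This proves Theorem 6, and with it Theorem 2.

## 3. Proof of Theorem 3

We use registers $\mathbf x\in\mathbb R^d$, $\mathbf z,\tilde{\mathbf z}\in\mathbb R^m$ and $\mathbf o\in\mathbb R^{d'-1}$. Their total number is $\rho=d+d'+2m-1$. Let $\mathcal S_t$ be the closure of $MLP(\rho,\rho,\sigma,\rho+m,t+1)$. The affine maps form $\mathcal S_0$. Composition is continuous for uniform convergence on compact sets, so $\mathcal S_s\circ\mathcal S_t\subset\mathcal S_{s+t}$.

If $\sigma'(\tau_*)\ne0$, then, as in [9],

$$\frac{\sigma(\tau_*+\eta a)-\sigma(\tau_*)}{\eta\,\sigma'(\tau_*)}\to a\qquad(\eta\to0)$$

uniformly for bounded $a$. We may therefore let any node apply the identity in place of $\sigma$. In particular $\mathcal S_t\subset\mathcal S_{t+1}$.

List the hidden nodes of the given network layer by layer. Cut the list into $b=\lceil N/m\rceil$ blocks of $m$ nodes, adding idle nodes at the end if necessary. The outputs of block $i$ are

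$$\mathbf y_i(\mathbf x)=S_i(\mathbf v_i(\mathbf x)),$$

where $\mathbf v_i$ is an affine function of $\mathbf x,\mathbf y_1,\dots,\mathbf y_{i-1}$. The continuous map $S_i:\mathbb R^m\to\mathbb R^m$ evaluates the nodes of the block in order, including the connections inside the block.

For any matrix $B$, the map that adds $BS_i(\tilde{\mathbf z})$ to $(\mathbf z,\mathbf o)$ and leaves $\mathbf x,\tilde{\mathbf z}$ unchanged belongs to $\mathcal S_m$. Indeed, the $m$ spare nodes can compute and hold the outputs of the block, one new output per layer.

We claim that, for any $B$, the map that adds $B\mathbf y_i(\mathbf x)$ to $(\mathbf z,\mathbf o)$ and leaves $\mathbf x,\tilde{\mathbf z}$ unchanged belongs to $\mathcal S_{t_i}$, where $t_i=m3^{i-1}$. By symmetry, the same then holds with $\mathbf z$ and $\tilde{\mathbf z}$ interchanged. Assume the claim for the earlier blocks. For $\eta>0$ perform the following operations:

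1. Multiply $\tilde{\mathbf z}$ by $\eta$.
2. Add $\mathbf v_i(\mathbf x)$ to $\tilde{\mathbf z}$.
3. Add $BS_i(\tilde{\mathbf z})$ to $(\mathbf z,\mathbf o)$.
4. Subtract $\mathbf v_i(\mathbf x)$ from $\tilde{\mathbf z}$.
5. Divide $\tilde{\mathbf z}$ by $\eta$.

Operations 2 and 4 each belong to $\mathcal S_{t_1+\dots+t_{i-1}}$, and $m+2(t_1+\dots+t_{i-1})=t_i$. The composition therefore belongs to $\mathcal S_{t_i}$. It restores $\tilde{\mathbf z}$ and adds $BS_i(\mathbf v_i(\mathbf x)+\eta\tilde{\mathbf z})$ to $(\mathbf z,\mathbf o)$. Since $\mathcal S_{t_i}$ is closed, letting $\eta\to0$ proves the claim.

The output of the given network is an affine function of $\mathbf y_1,\dots,\mathbf y_b$. Start with all registers other than $\mathbf x$ equal to zero, and accumulate this output in $(\mathbf z(1),\mathbf o)$. This takes $t_1+\dots+t_b=m(3^b-1)/2<m3^b$ hidden layers, which proves Theorem 3.
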